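# Exponential Time and Doubly Exponential Sample Size for Tight Causal Bounds in Quasi-Markovian Models of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of computing and estimating tight bounds on an interventional probability in a quasi-Markovian Structural Causal Model with a single intervention. These bounds are optima of a very large linear program, and one may hope that tree decompositions avoid its size. We show that they cannot. With one ternary instrument, approximating the lower bound within $1/10$ is EXP-complete. This holds even when all other observed variables are binary, the observed variables form a tree, and the input distribution is a Bayesian network of bounded treewidth. Deterministic algorithms therefore need exponential time, with no complexity-theoretic assumption. On the same graph, with $2n+1$ observed variables, estimating the bound takes $2^{2^{\Theta(n)}}$ samples. Three instrument values are the threshold: a binary instrument gives PSPACE-completeness and $2^{\Theta(n)}$ samples. The unrestricted problem is NEXP-complete. We also give a randomized approximation scheme for bounded treewidth that handles large confounded components with few exclusion restrictions.

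## 1 Introduction

A Structural Causal Model (SCM) explains each observed, or endogenous, variable as a function of other observed variables and of hidden, or exogenous, ones. Many models usually reproduce the same observed distribution, and they may disagree about an interventional probability. The most one can then report is the smallest and the largest value of that probability, the *tight bounds*.

We work where these bounds are best understood. The model is quasi-Markovian, so no observed variable has two hidden parents, and a single variable is intervened upon. Our question is whether tight bounds can be obtained when such a model has many variables but a simple structure.

Balke and Pearl (1997) computed tight bounds for the instrumental variable model by linear programming. Sachs et al. (2023) and Bellot (2026) delimited larger classes that yield linear programs, and Shridharan and Iyengar (2023b) removed many columns from such programs. General graphs lead to polynomial programs (Zhang et al., 2022; Duarte et al., 2024). For quasi-Markovian models, Shridharan and Iyengar (2023a) proved that a single intervention always gives a linear program.

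Recently, Arroyo et al. (2025) simplified the objective function of that program by treating the input distribution as an oracle, and solved the program by column generation. Their master program still has one row per configuration of the intervened component and its parents. They ask for a graph-theoretical account of the complexity of their algorithm, and they suggest tree decompositions. The suggestion is natural: bounded treewidth makes fully specified SCMs tractable (Han et al., 2023), and makes credal networks with small state spaces approximable (Mauá et al., 2012).

Known negative results leave the matter open. Zaffalon et al. (2024) prove that exact bounds are NP-hard on polytrees. Boushehrian et al. (2026) show that explicit formulas for instrumental bounds need exponentially many terms, which does not limit other algorithms. Higher complexity classes appear for satisfiability in causal languages (van der Zander et al., 2023; Dörfler et al., 2024), where the input is an arbitrary formula. On the statistical side, ill-conditioning is known to affect identification formulas (Schulman and Srivastava, 2016) and estimated linear programs (Voronin, 2025).

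We classify the problem by the number $k$ of configurations of the outside parents of the intervened component. The last column below refers to a randomized trial with $k$ arms, $n$ binary treatments and $n$ binary outcomes.

| $k$ | Approximation at bounded treewidth | Samples needed |
|---|---|---|
| $1$ | randomized polynomial time | $O(1)$ |
| $2$ | PSPACE-complete | $2^{\Theta(n)}$ |
| any fixed $k\ge3$ | EXP-complete | $2^{2^{\Theta(n)}}$ |

To our knowledge, the last row gives the first unconditional exponential lower bound on the time needed for tight causal bounds. An oracle for the input distribution does not help, because in the hard instances each of its answers can be computed in polynomial time.

We first rewrite the linear program as a coupling problem (Section 3). We then prove the computational results (Section 4) and the statistical ones (Section 5). Finally, we identify a graphical quantity that, together with treewidth, does give an efficient algorithm (Section 6).

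## 2 Background

Boldface denotes sets of variables, $\mathrm{val}(\cdot)$ denotes a set of configurations, and $[\![\theta]\!]$ is the indicator of $\theta$. We write $\mathrm{Pa}(V)$ for the *endogenous* parents of $V$ in an acyclic graph. In an SCM, each endogenous $V$ is the output of a mechanism applied to its parents, and exogenous variables are independent. In a quasi-Markovian graph, the children of one exogenous variable form a *c-component*.

The *c-factor* of a c-component is the distribution of its variables when its outside parents are held fixed. Given a topological order, let $\mathbf W_V$ contain the predecessors of $V$ among the members of its c-component and their endogenous parents. The observed distribution is the product of the c-factors, and each c-factor is the product of $\Pr(V\mid\mathbf W_V)$ over its variables (Tian and Pearl, 2002).

An *instance* consists of:

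- a quasi-Markovian graph with a topological order;
- a rational table $\widehat{\Pr}(V\mid\mathbf T_V)$ for each endogenous $V$, where $\mathbf T_V\subseteq\mathbf W_V$;
- an intervention $\mathrm{do}(X=x)$ and a target event $\mathbf Y=\mathbf y$.

The input distribution is thus a Bayesian network. An SCM on the graph is *compatible* if each of its c-factors is the product of the corresponding tables. We always assume that a compatible SCM exists.

Let $\mathbf C^*$ be the c-component of $X$, and let $\mathbf Z$ contain its endogenous parents outside $\mathbf C^*$. We call these parents *instruments*, without assuming anything else about them. A configuration $z$ of $\mathbf Z$ is an *arm*, and $k$ is the number of arms. Instruments may be categorical; all other endogenous variables are binary.

For an arm $z$ and a configuration $c$ of $\mathbf C^*$, define

$$
q_z(c)=\prod_{V\in\mathbf C^*}\widehat{\Pr}(v\mid\mathbf t_V),\qquad
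g(z,c)=\sum[\![\mathbf Y=\mathbf y]\!]\prod_{V\notin\mathbf C^*}\widehat{\Pr}(v\mid\mathbf t_V),
$$

where the sum is over configurations of all endogenous variables that extend $(z,c)$. Each $q_z$ is a distribution, and $0\le g\le1$.

Let $f$ be a choice of deterministic mechanisms for $\mathbf C^*$. Let $c_f(z)$ be their output in arm $z$, and let $\tilde c_f(z)$ be their output when $X$ is also set to $x$. Given $f$, the target has interventional probability

$$
\gamma(f)=\sum_z g(z,\tilde c_f(z))\in[0,1].
$$

The minimum of $\Pr(\mathbf y\mid\mathrm{do}(x))$ over compatible SCMs is (Shridharan and Iyengar, 2023a; Arroyo et al., 2025, Section 3)

$$
L=\min\Big\{\sum_f p(f)\gamma(f)\;:\;p\ge0,\ \ \sum_{f:\,c_f(z)=c}p(f)=q_z(c)\ \text{ for all }z,c\Big\}.\tag{1}
$$

The problem BOUND asks whether $L\le t$ for a given rational $t$.

To measure structure, make each set $\{V\}\cup\mathrm{Pa}(V)$ and each set $\{V\}\cup\mathbf T_V$ a clique, and then delete the instruments. The *width* of the instance is the treewidth of the resulting graph. It accounts for both the causal graph and the input distribution.

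## 3 Coupling the Arms

The constraints in (1) depend on $f$ only through its output in each arm. The same observation underlies the pruning of Shridharan and Iyengar (2023b). We use it in the following form.

Two configurations $(z,c)$ and $(z',c')$ *conflict at* $V\in\mathbf C^*$ if they agree on $\mathrm{Pa}(V)$ and disagree on $V$. A tuple $\mathbf c=(c^z)_z$ is *consistent* if no two of the configurations $(z,c^z)$ conflict. For such a tuple, put

$$
\varphi(\mathbf c)=\min\sum_z g(z,\tilde c^z).
$$

The minimum is over tuples $(\tilde c^z)_z$ that give $X$ the value $x$, and for which the $2k$ configurations $(z,c^z)$ and $(z,\tilde c^z)$ have no conflict at any $V\ne X$. A *consistent coupling* is a distribution on consistent tuples whose marginals are the $q_z$.

**Lemma 1.** *The bound $L$ is the least expected value of $\varphi$ under a consistent coupling.*

*Proof.* Each configuration prescribes one entry of each mechanism, except that intervened configurations prescribe nothing for $X$. Mechanisms with all the prescribed entries exist exactly when there is no conflict. Hence the consistent tuples are the tuples $(c_f(z))_z$, and $\varphi(\mathbf c)$ is the least $\gamma(f)$ among the $f$ that produce $\mathbf c$. An optimal solution of (1) uses a cheapest $f$ for each tuple. ∎

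Our lower bounds for fixed $k$ use a single family of graphs. The *trial graph* $\mathcal T_n$ has edges

$$
Z\to X_j\to Y_j,\qquad U\to X_j,\qquad U\to Y_j\qquad(j=1,\dots,n).
$$

Here $U$ is exogenous, and $Z$ is uniform on $k$ values and independent of $U$. The query is $\Pr(Y_1=1\mid\mathrm{do}(X_1=1))$. Since $q_z=\widehat{\Pr}(\cdot\mid z)$, the compatible SCMs are exactly those that induce the input distribution. Counting $Z$ and $U$ in the width would raise it by at most two.

In $\mathcal T_n$, a tuple is consistent when any two arms that agree on $X_j$ also agree on $Y_j$. The response of $Y_1$ to $X_1=1$ can be set to zero unless some arm shows it to be one. Therefore

$$
\varphi(\mathbf c)=[\![\text{some arm has }X_1=Y_1=1]\!].\tag{2}
$$

Duplicating an arm leaves $L$ unchanged: an extra arm cannot decrease (2), and it can be coupled identically to its original. Lower bounds for three arms thus extend to every fixed $k\ge3$.

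**Example 1.** Take $n=k=2$ and a fair bit $\sigma$. In arm 0, let $X_1=Y_1=\sigma$. In arm 1, let $X_1=Y_1=1-\sigma$. In both arms, let $(X_2,Y_2)=(1,\sigma)$. Consistency forces the two arms to use the same $\sigma$, so $L=1$. If the second pair is ignored, the arms may use opposite bits, and $L=1/2$. Variables that are not ancestors of the target can be dropped from the objective function, but not from the constraints. □

## 4 Encoding Computations in Input Distributions

**Theorem 1.**

*(a) BOUND is EXP-complete for each fixed $k\ge3$. It belongs to EXP whenever $k$ is polynomially bounded in the length of the instance.*

*(b) BOUND is PSPACE-complete for $k=2$.*

*(c) Hardness in (a) and (b) holds on trial graphs, with width at most an absolute constant, under the promise that $L=1$ or $L\le0.7$. For $k=3$, there is $\kappa>0$ such that every deterministic Turing machine separating these two cases takes more than $2^{\kappa n}$ steps for infinitely many $n$, on instances of length polynomial in $n$.*

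*(d) With no restriction on $k$ or on the width, BOUND is NEXP-complete.*

When $L=1$, the input distribution identifies the effect. In our three-arm instances, the distribution of $(Z,X_1,Y_1)$ alone always gives the lower bound $2/3$. It is therefore EXP-hard to tell whether the remaining variables identify the effect or add almost nothing.

### 4.1 Balanced Systems

We pass through an intermediate problem. A *$k$-fold system* is a finite set $E$ with a probability distribution $w$, a bit $\sigma(e)$ for each element $e$, and $k$ labelings $\pi_0,\dots,\pi_{k-1}$. A function $d:E\to[0,1]$ is *balanced* if

$$
\sum_{e:\,\pi_i(e)=\ell}(-1)^{\sigma(e)}w(e)\,d(e)=0\qquad\text{for every }i\text{ and every label }\ell.\tag{3}
$$

The *value* $\mu$ of the system is the maximum of $\sum_e w(e)d(e)$ over balanced functions.

Our systems are exponentially large and are described by automata. Consider words of length $m$ over a fixed alphabet. A tuple of words is read as one word over a product alphabet, and a constant is written as a repeated letter. A family of relations on such words is *narrow* if each member is accepted by a deterministic automaton that:

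- has transitions that may depend on the position;
- has a number of states per position that is bounded over the whole family;
- can be built in time polynomial in $m$.

A function is narrow if its graph is. Equality, equality to a given word, lexicographic order, and the one-step relations of a fixed Turing machine on $m$ cells are narrow. The product and subset constructions show that *any relation defined from narrow relations by a fixed first-order formula is narrow*. This is the usual closure property of automatic structures (Khoussainov and Nerode, 1995). Feigenbaum et al. (1999) used similar encodings to prove hardness of graph problems.

A system is narrow if its set of *records* $(e,\sigma(e),\pi_0(e),\dots,\pi_{k-1}(e))$ is narrow and $w$ is uniform. For Section 5, we also allow the weights in one narrow subset to be multiplied by a given rational $\eta\in[0,1]$ before normalization.

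Theorem 1 rests on two lemmas. The three-arm construction in the first one adapts the reduction by De Loera and Onn (2006) to three-way tables with three layers.

**Lemma 2.** *Let $k\in\{2,3\}$. From a narrow $k$-fold system with value $\mu$, one can build in polynomial time an instance on $\mathcal T_n$ that has a compatible SCM, $k$ arms, bounded width, $n=\Theta(m)$, and*

$$L=1-\mu/k.$$

For the second lemma, consider homogeneous linear equations in unknowns that range over $[0,1]$. We describe them by a set $O$ of *occurrences*. Occurrence $o$ adds the unknown $\mathrm{var}(o)$, with coefficient $\mathrm{sign}(o)\in\{1,-1\}$, to equation $\mathrm{eq}(o)$.

**Lemma 3.** *If $O$, $\mathrm{var}$, $\mathrm{sign}$ and $\mathrm{eq}$ are narrow, there is a narrow 3-fold system whose value is the maximum of $|O|^{-1}\sum_{o}t_{\mathrm{var}(o)}$ over the solutions $t$.*

*Proof of Lemma 2.* We set $Y_1=X_1$ in every arm. The first pair then causes no conflict. By (2), $1-L$ is the largest probability, under a consistent coupling, that $X_1=0$ in all arms.

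The other pairs are of two kinds.

- A *scratch* pair has $Y_j=0$ and stores a bit in $X_j$. It never causes a conflict. Scratch pairs will record the random draw made in each arm.
- A *register* is a group of pairs. An arm *shows* a string in it by setting every $X_j=1$ and writing the string in the $Y_j$. An arm *hides* the register by setting all its variables to zero. Two arms conflict in a register exactly when they show different strings.

*Two arms.* Each arm draws $e$ from $w$. There are two registers, $A_0$ and $A_1$.

- Arm 0 shows $A_0=\pi_0(e)$ and $A_1=\pi_1(e)$, and has $X_1=\sigma(e)$.
- Arm 1 shows $A_{\sigma(e)}=\pi_{\sigma(e)}(e)$, hides the other register, and has $X_1=1-\sigma(e)$.

Let $e$ and $e'$ be the draws of arms 0 and 1 in a coupling, and put $S=\sigma(e')$. Consistency means that $\pi_S(e)=\pi_S(e')$. It implies that $(S,\pi_S(e))$ has the same distribution as $(\sigma(e),\pi_{\sigma(e)}(e))$. Conversely, any distribution of $(e,S)$ with marginal $w$ and with this property extends to a consistent coupling: draw $e'$ from $w$ conditional on $\sigma(e')=S$ and $\pi_S(e')=\pi_S(e)$.

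Write $d(e)=\Pr(S\ne\sigma(e)\mid e)$. At the point $(i,\ell)$, the two distributions just compared differ by the left side of (3), up to sign. So consistent couplings give exactly the balanced functions. Both arms have $X_1=0$ with probability $\sum_{\sigma(e)=0}w(e)d(e)$. Summing (3) over $\ell$ shows that this is half of $\sum_e w(e)d(e)$. Hence $L=1-\mu/2$.

*Three arms.* Each arm draws $e$ from $w$ and, independently, a uniform $i\in\mathbb Z_3$. It forms

$$
A=e,\qquad B=(i,\pi_i(e)),\qquad F=i+\sigma(e)\pmod 3.
$$

There is one register for each of $A$, $B$ and $F$.

- Arm 0 shows only $A$ and $B$, and has $X_1=[\![i+\sigma(e)=0\bmod 3]\!]$.
- Arm 1 shows only $A$ and $F$, and has $X_1=[\![F\ne0]\!]$.
- Arm 2 shows only $B$ and $F$, and has $X_1=[\![F\ne0]\!]$.

In each arm, $X_1$ is a function of what the arm shows. A consistent coupling gives a joint distribution of $(A,B,F)$ with the three prescribed pairwise marginals. Conversely, given such a distribution, we obtain a consistent coupling by drawing each arm conditional on the two values it shows. It remains to describe these joint distributions.

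The pair $(A,B)$ determines $(e,i)$, and its marginal says that $(e,i)$ has its original distribution. The marginal of $(B,F)$ forces $F\in\{i,i+1\}$. Let $u(e,i)=\Pr(F=i+1\mid e,i)$. The marginal of $(A,F)$ says that $F$ is uniform given $e$, that is,

$$
u(e,i)+1-u(e,i+1)=1\qquad\text{for all }i.
$$

Equivalently, $u(e,i)=u(e)$ does not depend on $i$. Write $u(e)=\sigma(e)+(-1)^{\sigma(e)}d(e)$ with $d(e)\in[0,1]$. The marginal of $(B,F)$ is then correct exactly when (3) holds.

All three arms have $X_1=0$ exactly when $F=0$ and $i+\sigma(e)\ne0$. Given $e$, this event has probability

$$
\tfrac13-\tfrac13\big(1-d(e)\big)=\tfrac13\,d(e).
$$

Hence $L=1-\mu/3$. In both constructions, $d=0$ gives a compatible SCM.

*Width.* Take an automaton that accepts the records, with $i$ attached when $k=3$, and whose final state determines the weight. Let $\beta_t(s)$ be the total weight of the accepted continuations from state $s$ after position $t$. These numbers are computed by backward recursion. For a random record, the successive pairs (letter, state) form a Markov chain: a transition from $s$ to $s'$ at position $t$ has probability $\beta_t(s')/\beta_{t-1}(s)$.

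Arrange the variables in $m$ blocks of constant size. Block $t$ starts with scratch pairs that encode the $t$-th letter and state. It continues with the register pairs for position $t$. The pair $(X_1,Y_1)$ ends the first block. Since $\sigma(e)$ and $i$ are repeated in every letter, each block is determined by $Z$ and its own scratch pairs.

The table of a variable therefore needs only $Z$, the preceding block, and the earlier variables of its own block. Rows for impossible configurations are filled arbitrarily. Unions of two consecutive blocks form a path decomposition of bounded width. ∎

*Proof of Lemma 3.* Let $\mathrm{next}(o)$ be the next occurrence of the same unknown, in cyclic lexicographic order. This function is first-order definable, hence narrow. Take $E=O\times\{0,1\}$ with uniform weights, and put

$$
\sigma(o,b)=b,\qquad\pi_0(o,b)=o,
$$
$$
\pi_1(o,0)=o,\qquad\pi_1(o,1)=\mathrm{next}(o),
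$$
$$
\pi_2(o,b)=\big(\mathrm{eq}(o),\,(-1)^b\,\mathrm{sign}(o)\big).
$$

Balance for $\pi_0$ says that $d(o,0)=d(o,1)$. Balance for $\pi_1$ says that $d(o,1)=d(\mathrm{next}(o),0)$. Together they say that $d(o,b)=t_{\mathrm{var}(o)}$ for some vector $t$.

Under $\pi_2$, the label $(r,1)$ collects one element for each occurrence $o$ in equation $r$, namely the element with $(-1)^b=\mathrm{sign}(o)$. Its balance condition is equation $r$ itself. The label $(r,-1)$ gives the same equation multiplied by $-1$. ∎

### 4.2 Proof of Theorem 1

Below, $m$ is the length of the input word, and machine configurations are words of length $m$ over an alphabet $\Sigma$. We may assume that $m$ is large.

**Hardness with three arms.** Alternating linear space equals deterministic time $2^{O(m)}$ (Chandra et al., 1981). By padding, this class contains an EXP-complete language. Fix an alternating machine for a language in the class. After enlarging the alphabet and adding a step counter, we may assume that it uses $m$ cells, that all computations from the initial configuration $a_0$ halt, and that every nonhalting configuration $a$ has two successors $a'$ and $a''$.

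We express acceptance by linear equations, in the spirit of Dobkin et al. (1979). All unknowns range over $[0,1]$:

$$
\begin{aligned}
&t_a=0&&\text{if }a\text{ halts and rejects},\\
&t_a+s_a+s'_a=t_{a'}+t_{a''}&&\text{if }a\text{ is existential},\\
&t_a+s_a=t_{a'},\quad t_a+s'_a=t_{a''}&&\text{if }a\text{ is universal},\\
&t_a+s''_a=t_{a_0}&&\text{for every }a.
\end{aligned}
$$

Add $|\Sigma|^{2m}$ copies of the equation $t_{a_0}=t_{a_0}$. An occurrence is named by a constant tag and one or two words, so the description is narrow.

Suppose the machine rejects. Induction upwards through the computation tree gives $t_a=0$ for every reachable configuration that does not lead to acceptance. In particular, $t_{a_0}=0$. The last line then makes every $t_a$ and $s''_a$ zero, and the other lines make the remaining unknowns zero. Lemma 3 gives $\mu=0$.

Suppose the machine accepts. Put $t_a=1$ for the reachable configurations that lead to acceptance, and $t_a=0$ for all others. The slack unknowns can then be chosen in $\{0,1\}$. All but $O(|\Sigma|^m)$ occurrences are occurrences of $t_{a_0}=1$, so $\mu\ge1-O(2^{-m})$.

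Lemma 2 gives $L=1$ in the first case and $L\le2/3+O(2^{-m})\le0.7$ in the second. The width depends only on the fixed machine.

For the time bound in (c), use the time hierarchy theorem to choose a language that is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. Our reduction has $n\le Km$ for some constant $K$. A separating algorithm that ran in time $2^{n/(2K)}$ for all large $n$ would contradict this choice.

**Hardness with two arms.** A narrow directed graph gives a narrow 2-fold system whose elements are its arcs and its vertices. An arc $(a,b)$ has $\sigma=0$, $\pi_0=a$ and $\pi_1=b$. A vertex $a$ has $\sigma=1$ and $\pi_0=\pi_1=a$. Balance says that $d$ is a circulation on the arcs, and that $d(a)$ is the flow through $a$. Thus $\mu=0$ if the graph is acyclic. Otherwise, $\mu$ is at least the fraction of elements that lie on any given cycle.

Fix a deterministic machine that decides a PSPACE-complete language on $m$ cells. Take a vertex $(a,\tau)$ for each configuration $a$ and each counter value $0\le\tau<|\Sigma|^m$. Draw an arc from $(a,\tau)$ to $(a',\tau+1)$ when the machine moves from $a$ to $a'$. Add a separate path through all $|\Sigma|^{3m}$ triples of words, in lexicographic order. Join each $(a,\tau)$ with $a$ accepting to the start of the path, and join the end of the path to $(a_0,0)$. This graph is narrow.

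Because the counter increases, every cycle contains the added path. So a cycle exists exactly when the machine accepts, and it then contains all but $O(|\Sigma|^{2m})$ elements. Lemma 2 gives $L=1$ on rejection and $L\le1/2+O(2^{-m})$ on acceptance.

**Membership in EXP.** The program in Lemma 1 has at most $2^{k|\mathbf C^*|}$ columns. Each coefficient $\varphi(\mathbf c)$ can be found by enumeration, in space polynomial in $k$ and the length of the instance. For polynomially bounded $k$, the program can thus be written down and solved in exponential time.

**Membership in PSPACE for two arms.** Let $\Delta$ be the product of the denominators of all table entries. It has polynomially many bits, and all the numbers $\Delta q_z(c)$ and $\Delta\varphi(\mathbf c)$ are integers. Form a bipartite graph with $\Delta q_z(c)$ copies of $c$ on side $z$. Join consistent pairs by edges of cost $\Delta\varphi$. Adjacency and costs are computable in polynomial space. By integrality of the bipartite matching polytope, the least cost of a perfect matching is $\Delta^2L$.

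We use two results of Fenner et al. (2016, Corollary 3.3 and Lemma 3.7):

1. In a bipartite graph, every perfect matching contained in the union of the minimum-cost perfect matchings has minimum cost.
2. Uniform circuits of polylogarithmic depth construct $N^{O(\log N)}$ nonnegative integer weight functions, with weights of $O(\log^2N)$ bits, that have the following property. Every bipartite graph on $N$ nodes that has a perfect matching has a unique lightest one under at least one of these functions.

Take $N=2\Delta$, and let $H$ exceed $N$ times the largest of these weights. For each weight function $\omega$, follow Mulmuley et al. (1987) and form the matrix with entry $2^{H\cdot\mathrm{cost}+\omega}$ at each edge and zero elsewhere. Every term of its determinant is divisible by $2^{H\Delta^2L}$. By the two results, for some $\omega$ exactly one term has the least exponent, and that exponent is below $H(\Delta^2L+1)$. Therefore

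$$
\Delta^2L=\min_\omega\lfloor v_\omega/H\rfloor,
$$

where $v_\omega$ is the exponent of 2 in the determinant, taken to be infinite when the determinant is zero.

Integer determinants are computable in polylogarithmic space (Berkowitz, 1984). Our matrices have $2^{O(\log^2N)}$ bits, and each bit can be recomputed when needed. The whole computation uses polynomial space.

**The unrestricted problem.** Program (1) has an optimal solution with at most $k2^{|\mathbf C^*|}$ nonzero entries. Each $f$ has a description of at most exponential length. Guessing the support and solving the restricted program shows membership in NEXP.

For hardness, we use the theorem of Feige and Lovász (1992). Every language in NEXP has a polynomial-time randomized verifier that sends one question to each of two provers. On members of the language, some pair of answer functions is always accepted. On nonmembers, every pair is rejected with probability at least $1/2$.

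Represent the verifier's random bits and gates, of fan-in two, by variables that are each a c-component. Give the gates independent noise, so small that all are correct with probability at least $0.9$. Let $\mathbf C^*$ consist of a variable $X$ with no endogenous parents and of the answer bits. The endogenous parents of an answer bit are $X$ and the bits of its prover's question. The tables make $X=1$ with probability $0.1$, and make the answer bits independent and fair. The query is the probability of rejection under $\mathrm{do}(X=1)$.

For a nonmember, every $f$ defines a pair of answer functions, so $L\ge0.4$. For a member, draw the natural value of $X$ and fair answer bits, and output those bits whenever $X$ has its natural value. If the natural value is 0, use the accepted answer functions at $X=1$. This SCM is compatible, and it shows that $L\le0.2$. ∎

## 5 Estimating Bounds from Samples

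So far the input distribution was known exactly. We now allow unlimited computation but give only independent samples. Let $N_k(n)$ be the least sample size with which some estimator is within $1/10$ of $L$ with probability at least $2/3$, for every distribution induced by an SCM on $\mathcal T_n$ with $k$ arms.

**Theorem 2.** *We have $N_1(n)=O(1)$, $N_2(n)=2^{\Theta(n)}$, and $N_k(n)=2^{2^{\Theta(n)}}$ for each fixed $k\ge3$. The lower bounds hold even if the distribution is known to factorize according to a given Bayesian network of bounded width with $O(n)$ parameters.*

*Proof. Upper bounds.* With one arm, (2) gives $L=\Pr(X_1=Y_1=1)$, which a constant number of samples estimates.

In general, write the program of Lemma 1 as $\min\{\varphi\cdot p:\mathbf Ap=q,\ p\ge0\}$. The matrix $\mathbf A$ has $M=k4^n$ rows, and each column has $k$ ones and is otherwise zero. By (2), $\varphi$ has entries in $\{0,1\}$ and does not depend on $q$.

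After redundant rows are deleted, an optimal basis and Cramer's rule give an optimal dual vector whose entries are at most $M$ times the largest subdeterminant of $\mathbf A$ in absolute value. For $k=2$, the matrix is the incidence matrix of a bipartite graph, so it is totally unimodular. For any $k$, Hadamard's inequality bounds its subdeterminants by $k^{M/2}$. Put $\Lambda=M$ if $k=2$, and $\Lambda=Mk^{M/2}$ otherwise. Then

$$
L=\max\{\alpha\cdot q:\ \mathbf A^{\!\top}\alpha\le\varphi,\ \|\alpha\|_\infty\le\Lambda\}.\tag{4}
$$

Estimate $q_z(c)$ by $k$ times the frequency of $(z,c)$ in $N$ samples, and substitute this estimate $\hat q$ in (4). The error is at most $\Lambda\|\hat q-q\|_1$, whose expectation is at most $\Lambda k\sqrt{M/N}$. By Markov's inequality, $N=O(k^2\Lambda^2M)$ suffices. This gives both remaining upper bounds.

*Lower bounds.* Suppose two distributions are within $\delta$ in total variation and their values of $L$ differ by more than $1/5$. A successful estimator distinguishes them with error probability at most $1/3$. Hence $N\delta\ge1/3$.

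We build such pairs from systems that differ only in their weights, using the same automaton in Lemma 2. The two input distributions then factorize according to the same network. They are images of the two weight distributions under one randomized map, so they are at least as close as the weights are. Put $J=2^m$.

For $k=2$, take the system of a directed cycle with $J$ vertices. It has $\mu=1$, so $L=1/2$. Giving one arc weight zero yields $\mu=0$ and $L=1$, and changes $w$ by $1/(2J)$ in total variation. Thus $N\ge2J/3$.

For $k=3$, apply Lemma 3 to the equations

$$
t_1=s,\qquad t'_j=t_j,\qquad t_{j+1}=t_j+t'_j\qquad(1\le j<J),
$$

together with $J^2$ copies of $t_J=t_J$. The unknown $s$ occurs once. Multiply the weights of its two elements by $\eta$. These elements share their $\pi_0$ and $\pi_1$ labels only with each other. The only change in the balance conditions is therefore that the first equation becomes $t_1=\eta s$.

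If $\eta=0$, then all $t_j$ and $t'_j$ vanish, so $\mu=0$ and $L=1$. If $\eta=2^{1-J}$, then $s=1$ and $t_j=t'_j=2^{j-J}$ is a solution. It gives $\mu\ge1-O(1/J)$, so $L\le0.7$. The two weight distributions are within $2^{1-J}$ in total variation. Hence

$$
N\ge\tfrac13\,2^{\,2^m-1}.
$$

Finally, $m=\Omega(n)$. Constant scratch pairs handle the intermediate values of $n$, and duplicated arms handle $k>3$. ∎

The same pair of distributions limits confidence intervals. Under the first one, the effect is identified and equals 1. Yet any lower confidence limit with 95% coverage over all SCMs on the graph is at most $0.7$ with probability at least $0.9$, unless the sample is doubly exponentially large.

Our constructions use tables with zeros. Positivity does not restore tractability.

**Corollary 1.** *The lower bounds of Theorem 2 hold with strictly positive tables. So does PSPACE-hardness of approximating $L$ within $1/10$, with two arms and bounded width.*

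*Proof.* The distribution in Lemma 2 comes from the following SCM. The confounder generates the scratch bits, one at a time, from their tables. Each other $X_j$ is a function of $Z$ and the scratch bits of its block. Each $Y_j$ is a function of $X_j$ and those bits. Extend these functions arbitrarily to impossible scratch values.

Now flip each $X_j$ and $Y_j$, as it is generated, independently with probability $\theta$. The flips are made part of $U$. This is again an SCM on $\mathcal T_n$. Its tables are strictly positive and have the same conditioning sets.

The vector $q$ moves by at most $4kn\theta$ in $\ell_1$ norm. By (4), $L$ moves by at most $4kn\theta\Lambda$. For Theorem 2, take $\theta$ sufficiently small. For two arms, $\Lambda=2\cdot4^n$, so a value of $\theta$ with $O(n)$ bits changes $L$ by less than $0.01$. ∎

## 6 Exploiting Tree Decompositions

The hard instances use $n$ exclusion restrictions: each $Y_j$ is affected by the instrument without having it as a parent. We now show that tree decompositions do work when there are few such variables, however large $\mathbf C^*$ is. The graph is again an arbitrary quasi-Markovian one.

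Split $\mathbf C^*$ into three sets.

- $\mathbf D$ contains the variables that have every instrument as a parent. If there are no instruments, $\mathbf D=\mathbf C^*$.
- $\mathbf B$ is built in topological order. A variable outside $\mathbf D$ joins $\mathbf B$ if all its endogenous parents lie in $\mathbf B\setminus\{X\}$.
- $\mathbf R$ contains the rest, the *restricted* variables.

Let $\rho$ denote a choice of mechanisms for $\mathbf R$. The number of choices is

$$
K_{\mathbf R}=\prod_{V\in\mathbf R}2^{|\mathrm{val}(\mathrm{Pa}(V))|}.
$$

We say that $\rho$ *agrees with* $(z,c)$ if this configuration satisfies the mechanisms in $\rho$. Agreement depends on $c$ only through the set $\mathbf S$ of restricted variables and their parents in $\mathbf C^*$. Since $2t\le2^t$ for positive integers $t$, the set $\mathbf S$ has at most $K_{\mathbf R}$ configurations.

Let $\psi_z(\rho,c)$ be the minimum of $g(z,\tilde c)$ over the $\tilde c$ that give $X$ the value $x$ and satisfy, for each $V\ne X$:

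- if $V\in\mathbf B$, then $\tilde c$ and $c$ agree on $V$;
- if $V\in\mathbf R$, then $(z,\tilde c)$ satisfies the mechanism $\rho_V$;
- if $V\in\mathbf D$, then $(z,\tilde c)$ and $(z,c)$ do not conflict at $V$.

The algorithm repeats the following steps and averages the results.

1. Draw a configuration $b$ of $\mathbf B$ from $q_z$. By compatibility, this marginal is the same in every arm.
2. For each arm $z$ and each configuration $s$ of $\mathbf S$ with $q_z(s\mid b)>0$, draw $N$ samples from $q_z(\cdot\mid b,s)$. Give each sample the weight $q_z(s\mid b)/N$. Call the resulting distribution $\hat q_z$.
3. Minimize $\sum_{z,\rho,c}\psi_z(\rho,c)\,p_z(\rho,c)$ subject to
$$
\sum_\rho p_z(\rho,c)=\hat q_z(c),\qquad\sum_c p_z(\rho,c)=p(\rho).
$$
There is a variable $p(\rho)$ for each $\rho$. There is a variable $p_z(\rho,c)\ge0$ whenever $c$ was sampled in arm $z$ and $\rho$ agrees with $(z,c)$.

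Step 2 uses the exact probabilities of $\mathbf S$. This keeps the sampled program feasible and protects it from the instability found in Section 5.

**Example 2.** In the benchmark of Arroyo et al. (2025, Figure 3), $\mathbf C^*$ is a chain that starts at $X$, and every later variable in the chain has all instruments as parents. Hence $\mathbf B=\{X\}$, $\mathbf R=\emptyset$ and $K_{\mathbf R}=1$. For input tables of bounded width, the theorem below gives a running time polynomial in the length of the chain, whereas (1) has exponentially many rows. In $\mathcal T_n$, by contrast, $\mathbf R=\{Y_1,\dots,Y_n\}$ and $K_{\mathbf R}=4^n$. □

**Theorem 3.** *Fix a bound on the width. The algorithm can be run so that it returns $L$ within $\varepsilon$, with probability at least $2/3$, in time polynomial in the length of the instance, $k$, $K_{\mathbf R}$ and $1/\varepsilon$.*

The coefficients in Step 3 are supplied by the next lemma. It uses the rounding method that de Campos (2011) developed for MAP inference.

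**Lemma 4.** *At bounded width, $\psi_z(\rho,c)$ can be computed within $\eta\in(0,1]$ in time polynomial in the lengths of the instance and of $\rho$, and in $1/\eta$.*

*Proof of Lemma 4.* We must minimize, over $\tilde c$, a sum of products of nonnegative factors. The summed variables are those outside $\mathbf C^*\cup\mathbf Z$. Each factor, and each condition on $\tilde c$, involves a clique of the graph that defines the width. Take a rooted binary tree decomposition with $h$ nodes, and assign each factor and condition to one bag that contains it.

Fix a node and values for the $\mathbf C^*$-variables in its bag. Each admissible choice of the other $\mathbf C^*$-variables in its subtree gives a vector indexed by the configurations of the summed variables in the bag. This vector is the product of the factors in the subtree, with the summed variables that occur only below the bag summed out. It has bounded dimension. It is obtained from one vector of each child by sums and products of nonnegative numbers.

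Compute the lists of these vectors from the leaves upwards. At each node, round every positive entry up to a power of $1+\eta/(2h)$ and remove duplicates. The logarithms of positive entries are polynomially bounded in absolute value, so every list has polynomial length. Each node contributes one rounding factor. The least total at the root therefore exceeds $\psi_z(\rho,c)\le1$ by a factor of at most $(1+\eta/(2h))^h\le1+\eta$. ∎

*Proof of Theorem 3.* For fixed mechanisms, $\mathbf B$ has the same value in every arm, and the intervention does not affect $\mathbf B\setminus\{X\}$. The mechanism of a variable in $\mathbf D$ splits into $k$ parts, and part $z$ is used only in arm $z$.

Consequently, $\rho$ and a tuple $(c^z)_z$ arise from a common $f$ exactly when the $c^z$ coincide on $\mathbf B$ and $\rho$ agrees with every $(z,c^z)$. In that case, the least possible $\gamma(f)$ is $\sum_z\psi_z(\rho,c^z)$.

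Conditioning on $\mathbf B=b$ gives $L=\mathbb E[L_b]$, where $L_b\in[0,1]$ is the optimum with marginals $q_z(\cdot\mid b)$. Distributions of the pairs $(\rho,c^z)$ with a common marginal on $\rho$ can always be joined, by making the $c^z$ independent given $\rho$. Hence $L_b$ is the value of the program in Step 3 when $\hat q_z$ is replaced by $q_z(\cdot\mid b)$. Equivalently,

$$
L_b=\min_\lambda\sum_{z,s}q_z(s\mid b)\;\mathrm{OT}_z\big(\lambda_{z,s},\,q_z(\cdot\mid b,s)\big).\tag{5}
$$

Here $\mathrm{OT}_z$ is the least expected value of $\psi_z$ over couplings of its two arguments. Each $\lambda_{z,s}$ is a distribution on the $\rho$ that agree with $(z,s)$, and $\sum_s q_z(s\mid b)\lambda_{z,s}$ must not depend on $z$. Sampling changes only the second argument of $\mathrm{OT}_z$. It leaves the feasible set of $\lambda$ unchanged.

Transport duality gives

$$
\mathrm{OT}_z(\lambda,\nu)=\max_{\alpha\in[0,1]^{K_{\mathbf R}}}\Big\{\sum_\rho\lambda(\rho)\alpha_\rho+\mathbb E_{c\sim\nu}\min_\rho\big(\psi_z(\rho,c)-\alpha_\rho\big)\Big\}.
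$$

The restriction to the unit cube is valid because costs lie in $[0,1]$ and potentials may be shifted by a constant. The minimum inside the expectation lies in $[-1,1]$ and is 1-Lipschitz in $\alpha$ for the maximum norm. Apply Hoeffding's inequality at each point of a grid of mesh $\eta/3$. With

$$
N=O\big(\eta^{-2}(K_{\mathbf R}\log(2/\eta)+\log(1/\delta))\big)
$$

samples, $\mathrm{OT}_z(\lambda,\cdot)$ changes by at most $\eta$ for all $\lambda$ at once, except with probability $\delta$.

Use $J=O(\varepsilon^{-2})$ repetitions, so that the average of the exact values $L_b$ is within $\varepsilon/2$ of $L$ with probability at least $5/6$. Take $\eta=\varepsilon/(4k)$ and $\delta=1/(6JkK_{\mathbf R})$. With probability at least $5/6$, sampling changes (5) by at most $k\eta$ in every repetition. Approximating the coefficients by Lemma 4 adds at most $k\eta$. The total error is then at most $\varepsilon$.

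Each $q_z$ is a Bayesian network of bounded treewidth, so Steps 1 and 2 take polynomial time. The program in Step 3 has $O(kK_{\mathbf R}^2N)$ variables. ∎

By Theorem 1(c), the dependence on $K_{\mathbf R}$ cannot be removed unless $\mathrm{EXP}=\mathrm{BPP}$, even with three arms.

## 7 Conclusion

We have classified the cost of tight bounds under a single intervention in quasi-Markovian SCMs. With three instrument values, they require exponential time and doubly exponentially many samples, although both the graph and the input distribution have bounded treewidth. With two values, the problem is PSPACE-complete and the sample size is singly exponential. Tree decompositions give an efficient approximation when the arms and the mechanisms of restricted variables are few enough to enumerate.

These are worst-case results, and two questions remain. First, we do not claim that every graph with many restricted variables is hard, and a finer parameter may cover more graphs than $K_{\mathbf R}$ does. Second, our EXP-hard instances have zeros in their tables, and the positive instances of Corollary 1 have very small entries. We do not know the complexity when all table entries are bounded below by a constant.

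## References

- J. P. Arroyo, J. G. Rodrigues, D. Lawand, D. D. Mauá, J. Lee, R. Marinescu, A. Gray, E. R. Laurentino, and F. G. Cozman (2025). Multilinear and linear programs for partially identifiable queries in quasi-Markovian structural causal models. arXiv preprint.
- A. Balke and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.
- A. Bellot (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- S. J. Berkowitz (1984). On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters* 18.
- A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
- A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer (1981). Alternation. *Journal of the ACM* 28.
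- C. P. de Campos (2011). New complexity results for MAP in Bayesian networks. *IJCAI*.
- J. A. De Loera and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.
- D. Dobkin, R. J. Lipton, and S. Reiss (1979). Linear programming is log-space hard for P. *Information Processing Letters* 8.
- J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz (2024). From probability to counterfactuals: the increasing complexity of satisfiability in Pearl's causal hierarchy. arXiv:2405.07373.
- G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119.
- U. Feige and L. Lovász (1992). Two-prover one-round proof systems: their power and their problems. *STOC*.
- J. Feigenbaum, S. Kannan, M. Y. Vardi, and M. Viswanathan (1999). The complexity of problems on graphs represented as OBDDs. *Chicago Journal of Theoretical Computer Science*.
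- S. Fenner, R. Gurjar, and T. Thierauf (2016). Bipartite perfect matching is in quasi-NC. *STOC*; arXiv:1601.06319.
- Y. Han, Y. Chen, and A. Darwiche (2023). On the complexity of counterfactual reasoning. *IJCAI*.
- B. Khoussainov and A. Nerode (1995). Automatic presentations of structures. *Logic and Computational Complexity*, LNCS 960.
- D. D. Mauá, C. P. de Campos, and M. Zaffalon (2012). Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning* 53.
- K. Mulmuley, U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- M. C. Sachs, G. Jonzon, A. Sjölander, and E. E. Gabriel (2023). A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics* 32.
- L. J. Schulman and P. Srivastava (2016). Stability of causal inference. *UAI*.
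- M. Shridharan and G. Iyengar (2023a). Causal bounds in quasi-Markovian graphs. *ICML*.
- M. Shridharan and G. Iyengar (2023b). Scalable computation of causal bounds. *Journal of Machine Learning Research* 24.
- J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.
- B. van der Zander, M. Bläser, and M. Liśkiewicz (2023). The hardness of reasoning about probabilities and causality. *IJCAI*.
- A. Voronin (2025). The linear programming approach to partially identified models. arXiv:2503.14940.
- M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti (2024). Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning* 171.
- J. Zhang, J. Tian, and E. Bareinboim (2022). Partial counterfactual identification from observational and experimental data. *ICML*.
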